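\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Deep Reinforcement Learning via $\epsilon$-Greedy Exploration Is Polynomial in the Horizon under Smooth Time-Homogeneous Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

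\begin{document}
\maketitle

\begin{abstract}
This paper determines how the cost of $\epsilon$-greedy exploration grows with the horizon $H$ when Bellman backups lie in a Besov or Barron ball. Earlier bounds for this setting contain an unspecified exponent $K\in[1,H]$ and are exponential in $H$ in the worst case. We prove that the exponential cost disappears whenever the MDP is time-homogeneous. Let the backups be continuous and $\alpha$-smooth in $d$ dimensions, with normalized radius $R$. Then least-squares value iteration with deep ReLU networks, a shared replay memory and any constant $\epsilon$ finds an $\eta$-optimal policy in $H^{\mathcal{O}(R^{d/\alpha})}\,\tO(\eta^{-2-d/\alpha})$ episodes. For two-layer networks and Barron spaces the bound is $H^{\mathcal{O}(R^2\log d)}\,\tO(\eta^{-4})$. We assume no coverage, mixing, reward density or independence of samples. Both degrees in $H$ have the optimal order, the second up to a factor $\log R$, among all agents that do not adapt their exploration before seeing a reward. The key is a change-of-measure inequality for general time-homogeneous MDPs. It shows that the exponent of $H$ in the worst-case cost of random exploration is, up to an additive constant, the number of disjoint sets in which the state can be held.
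\end{abstract}

\section{Introduction}

Deep Q-networks (DQN) \cite{mnih} fit a neural network to replayed transitions and explore by taking a random action with probability $\epsilon$. This rule often works in practice. In theory it can need exponentially many episodes in the horizon $H$, because a reward may be hidden behind $H$ consecutive correct actions \cite{osband}. A theory of DQN has to say why such ``combination locks'' should not occur in the problems that neural networks can represent.

Liu, Viano and Cevher \cite{lvc} approached this question through function spaces. They assume that the Bellman operator maps bounded functions into a Besov or Barron ball, and they study value iteration with $\epsilon$-greedy exploration and experience replay. With $A$ actions, their regret bounds contain a factor $(A/\epsilon)^{K/2}$, where $K\in[1,H]$ is an MDP-dependent constant. When $K=H$ the bounds are vacuous until the number of episodes is exponential in $H$. They suggest that smoother problems need less exploration, but nothing in their analysis connects $K$ to the smoothness.

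We establish such a connection. It cannot hold if the dynamics change at every step, since a lock then needs only two states. DQN, however, is designed for dynamics that are the same at every step, and it stores all steps in one replay memory. We show that in this setting \emph{the smoothness assumption alone makes $\epsilon$-greedy exploration polynomial in $H$}. The degree of the polynomial is governed by the capacity of the function space at a constant scale.

\subsection{Technical challenges and contributions}

Least squares controls the temporal difference (TD) error on the replay data. We need to control it along the optimal policy, and importance sampling pays $(A/\epsilon)^H$ for this transfer. In a finite MDP one can shorten trajectories by erasing loops. In a continuous MDP states never repeat, and a discretization accurate enough for $H$ steps has a number of cells that grows with $H$.

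We avoid discretizing the states. We order them by a potential that measures how easily random actions reach the TD error, and cut the range of this potential into bands. Call a set \emph{sticky} if, from one of its states, some action keeps the next state in the set with probability above $3/4$. Let $M$ be the largest number of disjoint sticky sets. We show that a policy can gain a factor $H$ over random play at most $M+1$ times. This gives the following results.

(\textit{i}) The $L^2$ concentrability of $\epsilon$-greedy data is at most $H^{\mathcal{O}(M+1)}$ times a factor independent of $H$, whatever the greedy policy is (Theorem~\ref{thm:cover}). A set that some policy occupies with probability $1/2$ is found within $\mathcal{O}(H^{M+2})$ episodes.

(\textit{ii}) The Besov assumption forces $M\lesssim R^{d/\alpha}$, and the Barron assumption forces $M\lesssim R^2\log(2d)$. As a consequence, neural value iteration with constant $\epsilon$ learns at the regression rate with a polynomial factor in $H$. With suitably rare exploratory episodes it attains, in every such MDP, the regret exponents that \cite{lvc} state for their best case $K=1$ (Theorems~\ref{thm:besov} and~\ref{thm:barron}).

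(\textit{iii}) The exponent $M+2$ cannot be lowered below $M-2$, and the degrees in (\textit{ii}) have the right order, up to $\log R$ for Barron spaces. This holds for every agent whose exploration does not adapt until it sees a reward (Theorem~\ref{thm:lower}).

(\textit{iv}) Suppose that every episode uses the same tuned $\epsilon$. The best regret bound over $T$ episodes with a polynomial factor in $H$ is then $T\exp(-\Theta(\sqrt{\log T\log\log T}))$ (Theorems~\ref{thm:besov}, \ref{thm:barron} and~\ref{thm:lower2}).

\subsection{Related work}

{\bf Myopic exploration:} Existing guarantees are stated in terms of instance-dependent quantities. These include spectral properties of the random walk \cite{liubrunskill}, the myopic exploration gap \cite{dann22}, the effective horizon \cite{laidlaw} and the constant $K$ of \cite{lvc}. The last rests on \cite[Lemma 3]{lvc}, which asserts that the near-maximizers of any function have mass $\Omega((\epsilon/A)^H)$ under the data. That assertion fails for atomless transitions, and we do not use it.

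{\bf Low-rank dynamics:} The closest earlier result is due to Dann, Mansour, Mohri, Sekhari and Sridharan \cite{dann21}. For time-homogeneous dynamics of rank $k$ they learn the best policy in a class $\Pi$ from $\tO(H^{4k}A^{3k}\log|\Pi|/\eta^2)$ uniformly random episodes. Their estimator extrapolates from the first $3k$ steps by the Cayley--Hamilton theorem. They thus show that short random prefixes can replace long trajectories at a price polynomial in $H$. Our lower bound adapts their slowly advancing lock. Our kernels can have infinite rank, and approximating them over $H$ steps can require a rank polynomial in $H$. We also bound the coverage of the data itself, so that ordinary least squares suffices.

{\bf Fitted value iteration:} The standard analyses assume concentrability \cite{munos,xiejiang,fan}. Recent work treats dependent replay under a mixing condition \cite{halgryn}, and adaptive data with an exploration floor in both state and action \cite{haussmann}. We derive concentrability instead of assuming it.

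{\bf Directed exploration:} Optimistic algorithms have regret polynomial in $H$ under coverability \cite{xie} and in smooth MDPs \cite{maran,hu}, even for time-varying dynamics. They optimize over confidence sets. Our question is what the simple exploration rule of DQN achieves.

\section{Background and preliminaries}

{\bf Notation:} We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. Constants hidden in $\lesssim$ and $\asymp$ may depend on $(\alpha,p,q,d)$ in the Besov case and are absolute in the Barron case. The symbol $\tO$ hides logarithmic factors. All sets, functions and selections are measurable.

\subsection{Episodic Markov decision processes}

The MDP has a state space $\cS$, an action set $\mathcal{A}$ of size $2\le A<\infty$, and $\mathcal{X}=\cS\times\mathcal{A}$. It is \emph{time-homogeneous}: one unknown kernel $\bP(\cdot|x)$ and one unknown reward $r:\mathcal{X}\to[0,1]$ are used at all steps. Each episode starts at $s_1\sim\mu$. At step $h\in[H]$ the agent chooses $a_h$, which gives $x_h=(s_h,a_h)$, and observes $r(x_h)$ and $s_{h+1}\sim\bP(\cdot|x_h)$. We write $(\bP V)(x)=\int V\,\mathrm{d}\bP(\cdot|x)$ and $\bT V=r+\bP V$.

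Policies may be randomized and may depend on the history of the episode. The policy $\mathrm{unif}$ takes independent uniform actions. A policy is \emph{$\epsilon$-greedy} if at each step, independently with probability $\epsilon$, it takes a uniform action, and otherwise follows an arbitrary base policy. Let $V^\pi=\E_\pi\sum_{h=1}^Hr(x_h)$, and let $\pi^\star$ be optimal. If $\tilde\pi^t$ is executed in episode $t$, set
\[
\Gap(\pi)=V^{\pi^\star}-V^\pi,\qquad \Reg(T)=\sum_{t=1}^T\Gap(\tilde\pi^t).
\]

\subsection{Function spaces}

The agent has a feature map $\phi:\mathcal{X}\to[0,1]^d$, which is the identity in \cite{lvc}. Fix a radius $R\ge1$ and let $\sigma$ be the ReLU function.

{\bf Besov spaces:} Let $0<p,q\le\infty$, and let $w(f,t)$ be the $L^p([0,1]^d)$ modulus of smoothness of order $\lfloor\alpha\rfloor+1$. The norm of $\mathcal{B}^\alpha_{p,q}$ is $\|f\|_{L^p}+\|t^{-\alpha}w(f,t)\|_{L^q(\mathrm{d}t/t)}$. For $\alpha>d/p$ its elements are continuous. Following \cite[Proposition 1]{suzuki}, the class $\cF_{\tt DNN}(J)$ consists of ReLU networks of depth $\asymp\log J$ and width $\asymp J$, with $\mathcal{O}(J\log J)$ nonzero parameters, each bounded by a fixed power of $J$. We multiply their outputs by $R$.

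{\bf Barron spaces:} The Barron norm of $f$ is the infimum of $\E|b|(\|w\|_1+|c|)$ over all representations $f(z)=\E[b\,\sigma(w^\top z+c)]$ on $[0,1]^d$ \cite{ema}. The class $\cF_{\tt SNN}(m)$ consists of the networks $\sum_{k=1}^mb_k\sigma(w_k^\top z+c_k)$ with $\|w_k\|_1+|c_k|\le1$ and $\sum_k|b_k|\le2R$.

\section{Algorithm: Value iteration with a shared replay memory}

Algorithm~\ref{alg} is the algorithm of \cite{lvc}, except that each regression uses the stored transitions of all steps.

{\bf Function class:} Given a class of networks $\cF$, let $\cF_h$ consist of the functions $H\cdot f\circ\phi$ with $f\in\cF$, clipped to $[0,H-h+1]$. As in \cite{lvc}, we assume that least-squares problems are solved exactly. Our upper bounds hold for any choice of minimizers.

{\bf $\epsilon$-greedy exploration:} An episode is exploratory with probability $\omega$. The choice $\omega=1$ is the rule of DQN. The choice $\epsilon=1$ tosses one coin per episode, which is another reading of the pseudocode in \cite{lvc}.

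\begin{algorithm}[t]
\caption{Neural value iteration with $\epsilon$-greedy exploration and shared replay}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} class $\cF$, number of episodes $T\ge3$, rates $\epsilon,\omega\in(0,1]$, mini-batch ratio $\beta\in(0,1]$.
\FOR{$t=1,\dots,T+1$}
\STATE Draw a uniformly random set $I_t\subseteq[t-1]$ of size $\lceil\beta(t-1)\rceil$. Set $V^t_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $Q^t_h\in\argmin_{Q\in\cF_h}\sum_{j\in I_t}\sum_{k=1}^H\big[Q(x^j_k)-r(x^j_k)-V^t_{h+1}(s^j_{k+1})\big]^2$, and $V^t_h=\max_aQ^t_h(\cdot,a)$.
\ENDFOR
\STATE Let $\pi^t$ be greedy for $(Q^t_h)_h$. If $t=T+1$, return $\pi^t$.
\STATE Execute $\tilde\pi^t$: with probability $\omega$ run the $\epsilon$-greedy version of $\pi^t$, and otherwise run $\pi^t$.
\STATE Store the transitions $(x^t_k,r(x^t_k),s^t_{k+1})_{k\in[H]}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}

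We first state the coverage inequality, which involves no function class. We then give its consequences for deep and two-layer networks, and finally the lower bounds.

\subsection{Coverage of $\epsilon$-greedy exploration}

\begin{definition}
A set $U\subseteq\cS$ is \emph{$\rho$-sticky} if $\bP(U|s,a)>\rho$ for some $s\in U$ and $a\in\mathcal{A}$. Let $N(\rho)$ be the supremum of the number of pairwise disjoint $\rho$-sticky sets, and let $M=N(3/4)$.
\end{definition}

These numbers depend only on the kernel. For bounded $G:\mathcal{X}\to[0,\infty)$, define
\[
\Delta_\epsilon(G)=\sum_{k=1}^H\epsilon^k\,\E_{\mathrm{unif}}G(x_k).
\]
An $\epsilon$-greedy policy $\tilde\pi$ explores at all of its first $k$ steps with probability $\epsilon^k$. Hence
\begin{equation}\label{eq:delta}
\Delta_\epsilon(G)\le\E_{\tilde\pi}\sum_{k=1}^HG(x_k).
\end{equation}

\begin{theorem}\label{thm:cover}
Let $\epsilon\in(0,1]$ and $\nu\in(0,1)$. Set
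\begin{equation}\label{eq:const}
B=(A/\epsilon)^{\frac{3\nu}{1-\nu}},\qquad\rho=(2B)^{-\frac1{1-\nu}},\qquad C_\nu=(12B^3)^{2N(\rho)+2},
\end{equation}
and suppose that $N(\rho)<\infty$. For every horizon $H$, policy $\pi$, step $h\in[H]$ and bounded $G\ge0$,
\[
\E_\pi\big[G(x_h)^\nu\big]\le C_\nu\,H^{M+1}\,\Delta_\epsilon(G)^\nu .
\]
\end{theorem}

\begin{corollary}\label{cor:hit}
Suppose that $N(\rho)<\infty$ for all $\rho>0$, and that some policy has $x_h\in E$ with probability at least $1/2$ at some step $h\le H$. Then every $\epsilon$-greedy policy visits $E$ in one episode with probability at least $cH^{-(M+2)}$. The constant $c>0$ depends only on $A$, $\epsilon$ and $N(\cdot)$.
\end{corollary}

{\bf Remark:} With $\nu=1/2$ and $G=g^2$, Theorem~\ref{thm:cover} bounds the $L^1$ norm of $g$ under any policy by its $L^2$ norm on the replay data. The MDP may have absorbing states and irreversible actions. If all transitions have density at most $C$ with respect to one probability measure, then $N(\rho)\le C/\rho$. No lower bound on the density is needed.

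\subsection{Efficient value iteration via DNNs in Besov spaces}

\begin{assumption}\label{ass:besov}
For every $V:\cS\to[0,H]$ we have $\bT V=H\cdot f\circ\phi$ for some $f$ with $\|f\|_{\mathcal{B}^\alpha_{p,q}}\le R$.
\end{assumption}

This is \cite[Assumption 1]{lvc} with radius $\widetilde R=RH$. The scaling $\widetilde R\asymp H$ used there means that $R$ is a constant. Write $\Upsilon_T=\sqrt{\log T\log\log T}$.

\begin{theorem}\label{thm:besov}
Under Assumption~\ref{ass:besov} with $\alpha>d/p$, we have $M\lesssim R^{d/\alpha}$. Run Algorithm~\ref{alg} with $\cF_{\tt DNN}(J)$ for $J\asymp T^{d/(2\alpha+d)}$, and put $\gamma=\frac{\alpha}{2\alpha+d}$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $\omega=1$, then $\Gap(\pi^{T+1})\le\tO\big(CH^{M+4}\,T^{-\gamma}\big)$.
\item[(ii)] If $\omega=T^{-2\gamma/3}$, then $\Reg(T)\le\tO\big(CH^{M+4}\,T^{1-2\gamma/3}\big)$.
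\item[(iii)] If $\omega=1$ and $\epsilon=e^{-\Upsilon_T}$, then $\Reg(T)\le\tO\big(CH^{M+4}\,Te^{-c\Upsilon_T}\big)$.
\end{enumerate}
Here $\tO$ hides powers of $\log(HT/\delta)$. The constants $C,c>0$ depend only on $A$, $R$, $\beta$, the function space and, in (i) and (ii), on $\epsilon$.
\end{theorem}

{\bf Remark:}
\textit{i}) The rate $T^{-\gamma}$ is the minimax rate of regression in $\mathcal{B}^\alpha_{p,q}$; see \cite{suzuki}. For fixed $A,R,\beta,\epsilon$, part (i) gives an $\eta$-optimal policy after $\tO((H^{M+4}/\eta)^{2+d/\alpha})$ episodes. The exponent of $T$ in (ii) is that of \cite[Theorem 1]{lvc} with $K=1$.

\textit{ii}) Our bound on $C$ is exponential in a polynomial of $RA/\epsilon$. One can trade it against the rate. Appendix~\ref{app:upper} shows that $((2H)^{R^{d/\alpha}}/\eta)^{\mathcal{O}(\log(A/\epsilon))}$ episodes also suffice, up to logarithms, for fixed $\beta$.

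\textit{iii}) If $\alpha<d/p$, a bump of height one and width $w$ has norm $\mathcal{O}(w^{d/p-\alpha})\to0$. Every finite MDP with injective $\phi$ then satisfies Assumption~\ref{ass:besov}, including the usual lock. So the threshold $d/p$ cannot be lowered.

\subsection{Efficient value iteration via two-layer networks in Barron spaces}

\begin{assumption}\label{ass:barron}
For every $V:\cS\to[0,H]$ we have $\bT V=H\cdot f\circ\phi$ for some $f$ of Barron norm at most $R$.
\end{assumption}

\begin{theorem}\label{thm:barron}
Under Assumption~\ref{ass:barron}, we have $M\le128R^2\log(2d+2)$. If Algorithm~\ref{alg} is run with $\cF_{\tt SNN}(\lceil\sqrt T\rceil)$, then (i)--(iii) of Theorem~\ref{thm:besov} hold with $\gamma=1/4$. In (i) and (ii), $C$ is polynomial in $d$ for fixed $A,R,\beta,\epsilon$.
\end{theorem}

{\bf Remark:} The gap decays as $T^{-1/4}$, and the regret in (ii) grows as $T^{5/6}$, for every $d$ and $H$.

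\subsection{Lower bounds}

Call an agent \emph{reward-driven} if there is a sequence of policies, possibly random but drawn independently of the MDP, that it executes in order until it first receives a nonzero reward. Its final output may be any function of its data.

Algorithm~\ref{alg} is reward-driven under the \emph{zero convention}: the solver returns the zero network when all targets vanish, and ties are broken toward a fixed action. The same holds if the exploration rule is replaced by Boltzmann or temporally extended $\epsilon$-greedy exploration \cite{dabney}.

In both theorems below, fix one of the two function spaces and let $R$ exceed a suitable constant. In the Barron case let $d\ge R^2$. All MDPs are time-homogeneous, have two actions and satisfy the corresponding assumption.

\begin{theorem}\label{thm:lower}
There is an integer $n\ge2$, with $n\gtrsim R^{d/\alpha}$ in the Besov case and $n\gtrsim R^2\log d/\log R$ in the Barron case, for which the following holds. For all large $H$ there are a number $\chi\le(\log H)^{\mathcal{O}(1)}/H$ and a finite family of MDPs with a common feature map, $M\le n+2$ and $N(\rho)\le(n+2)/\rho$, such that:
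\begin{enumerate}
\item[(i)] In each MDP some policy is rewarded at step $H$ with probability at least $1/2$. On average over the family, any fixed policy is rewarded at some step with probability at most $\chi^n$.
\item[(ii)] If a reward-driven agent outputs $\hat\pi$ after at most $\chi^{-(n-1)}/16$ episodes, then $\E\,\Gap(\hat\pi)\ge H/8$ in some MDP of the family.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower2}
For all large $T$ there are a horizon $H\le\log T$ and two MDPs with the following property. For every $\epsilon\in(0,1]$, Algorithm~\ref{alg} with $\omega=1$ and the zero convention has $\E\,\Reg(T)\ge Te^{-C\Upsilon_T}$ in one of them. Here $C$ does not depend on $T$ or $\epsilon$.
\end{theorem}

\section{Discussion on architecture and exploration in deep RL}

{\bf Smoothness and exploration:} By Theorems~\ref{thm:besov} and~\ref{thm:lower}, $\epsilon$-greedy learning takes $H^{\Theta(R^{d/\alpha})}$ episodes in the worst case. Smoothness therefore controls the degree in $H$ as well as the rate in $T$. Nearly deterministic dynamics on many states need a large $R$, so our bounds do not predict that such tasks are easy.

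{\bf Width and depth:} The architectures proposed in \cite{lvc} remain sufficient: depth $\log T$ and width $T^{d/(2\alpha+d)}$, or two layers of width $\sqrt T$. The degree $M$ is a property of the MDP. It does not grow when the network is enlarged.

{\bf Dimension:} In Barron spaces the dimension does not affect the exponent of $T$. It does enter the cost of exploration, as $H^{\Theta(\log d)}$ for fixed large $R$.

{\bf Experience replay:} Our analysis does not use replay to make samples independent. Its role is to let transitions from the early steps of an episode, where random prefixes are likely, train the value functions of late steps.

\section{Proof outline}

{\bf Regret decomposition:} The gap of a greedy policy is bounded by the $L^1$ norms of its TD errors under two policies (Lemma~\ref{lem:gap}).

{\bf Transforming the TD error:} Given $G$, let $W(s)$ be a heavily discounted sum of $G$ along uniformly random play from $s$. No action increases $W$ in expectation by more than a constant factor $\kappa$. Iterating this bound would give $\kappa^H$. Inside a band of values of $W$ that is not $\rho$-sticky, however, H\"older's inequality shows that $W^\nu$ \emph{contracts} (Lemma~\ref{lem:light}). A policy can profit from a band only by attempting it repeatedly. A last-exit decomposition bounds the profit by the expected number of attempts (Lemma~\ref{lem:glue}).

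We use two scales. There are at most $M+1$ coarse bands, and each can be attempted $H$ times. A visit to a coarse band lasts at most four steps on average, so the fine bands inside it cost only constants. This yields Theorem~\ref{thm:cover}. Disjoint sticky sets produce points shattered by the Bellman backups, which bounds their number (Lemma~\ref{lem:count}).

{\bf Generalization bounds on dependent data:} A martingale argument over episodes bounds $\Delta_\epsilon$ of the squared TD error (Lemma~\ref{lem:ls}). The functional $\Delta_\epsilon$ does not depend on the greedy policies, so it does not matter how they evolve.

\section{Conclusion}

For time-homogeneous MDPs, the assumptions that let neural networks approximate Bellman backups also make $\epsilon$-greedy exploration polynomial in the horizon. The degree is set by the number of disjoint sticky sets, and no reward-driven scheme improves its order.

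The results assume exact least squares, finitely many actions and a fixed initial distribution. The factors independent of $H$ are large and have not been optimized. We also do not claim that the regret exponent $1-2\gamma/3$ is optimal. Theorem~\ref{thm:cover} does not depend on how the networks are trained, so it may be useful in analyses of gradient-based Q-learning.

\newpage
\appendix

\noindent Appendix~\ref{app:spaces} collects facts on the function spaces and counts sticky sets. Appendix~\ref{app:gap} decomposes the regret. Appendix~\ref{app:cover} proves the coverage inequality. Appendix~\ref{app:ls} treats least squares on replay data. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds.

\section{Preliminaries: Besov spaces and Barron spaces}\label{app:spaces}

Let $\mathcal{B}_R$ be the Besov or Barron ball of radius $R$. Put $e_{\cF}=\sup_{f\in\mathcal{B}_R}\min_{g\in\cF}\|f-g\|_\infty$, and let $\mathcal{N}$ be the sup-norm covering number of $\cF$ at scale $1/T$.

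Points $z_1,\dots,z_n$ are \emph{$t$-shattered} if there are thresholds $c_i$ with the following property: for every $I\subseteq[n]$, some $f\in\mathcal{B}_R$ has $f(z_i)\ge c_i+t$ for $i\in I$ and $f(z_i)\le c_i-t$ for $i\notin I$. The fat-shattering dimension $D(t)$ is the largest such $n$.

\begin{lemma}\label{lem:facts}
In the Besov case with $\alpha>d/p$, for $\cF=\cF_{\tt DNN}(J)$ with $J$ above a constant and $J\lesssim T$,
\[
e_{\cF}\lesssim RJ^{-\alpha/d},\qquad\log\mathcal{N}\lesssim J\log^3(RT),\qquad D(t)\lesssim(R/t)^{d/\alpha}.
\]
In the Barron case, for $\cF=\cF_{\tt SNN}(m)$,
\[
e_{\cF}\le8R\sqrt{(d+1)/m},\qquad\log\mathcal{N}\le m(d+2)\log(1+8RT),\qquad D(t)\le8R^2\log(2d+2)/t^2.
\]
\end{lemma}

\begin{proof}
These facts are standard. The first two Besov bounds are \cite[Proposition 1, with $r=\infty$, and Lemma 3]{suzuki}. The unit Besov ball is covered by $2^{n-1}$ sup-norm balls of radius $\mathcal{O}(n^{-\alpha/d})$ \cite[Section 1.11]{triebel}. Shattering $n$ points gives $2^n$ functions at mutual distance at least $2t$. Hence $t\lesssim Rn^{-\alpha/d}$.

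In the Barron case put $\tilde z=(z,1)$. By rescaling, each $f\in\mathcal{B}_R$ equals $\E[b\,\sigma(\tilde w^\top\tilde z)]$ with $|b|\le2R$ and $\|\tilde w\|_1\le1$. Let $f_m$ be the average of $m$ independent neurons, and let $\xi_k$ be random signs. Symmetrization and contraction \cite[Theorem 4.12]{lt} give
\[
\E\|f-f_m\|_\infty\le8R\,\E\Big\|\frac1m\sum_{k=1}^m\xi_k\tilde w_k\Big\|_1\le8R\sqrt{(d+1)/m}.
\]
For $\mathcal{N}$, cover the outer weights at $\ell_1$ scale $1/(2T)$ and each $\tilde w_k$ at $\ell_1$ scale $1/(4RT)$. Finally, contraction bounds the Rademacher complexity of $\mathcal{B}_R$ on $n$ points by $2R\,\E\|\frac1n\sum_i\xi_i\tilde z_i\|_\infty\le2R\sqrt{2\log(2d+2)/n}$. On a $t$-shattered set this complexity is at least $t$.
\end{proof}

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ass:besov} or~\ref{ass:barron}, $M\le D(1/4)$ and $N(\rho)\le8D(\rho/4)/\rho$ for all $\rho\in(0,1)$.
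\end{lemma}

\begin{proof}
Let $U_1,\dots,U_n$ be disjoint, with $\bP(U_i|x_i)>\rho$. For $I\subseteq[n]$, apply the assumption to $H$ times the indicator of $\bigcup_{j\in I}U_j$. This gives $f_I\in\mathcal{B}_R$ with
\[
f_I(\phi(x_i))=r(x_i)/H+\sum_{j\in I}\bP(U_j|x_i).
\]
If $\rho=3/4$, the sum exceeds $3/4$ for $i\in I$ and is below $1/4$ for $i\notin I$. So the points $\phi(x_i)$ are $1/4$-shattered.

For general $\rho$ we use a finite form of Rosenthal's disjointification argument \cite{rosenthal}. Select each index independently with probability $\rho/4$. Call a selected index $i$ good if the other selected sets have total mass at most $\rho/2$ under $\bP(\cdot|x_i)$. Their expected mass is at most $\rho/4$, so a selected index is good with probability at least $1/2$. Some selection therefore has at least $n\rho/8$ good indices. Let $I$ be a set of good indices and let $i$ be good. The sum above exceeds $\rho$ if $i\in I$ and is at most $\rho/2$ otherwise. So the good points are $\rho/4$-shattered.
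\end{proof}

\section{Regret decomposition}\label{app:gap}

Define the TD error $\Gamma^t_h=\bT V^t_{h+1}-Q^t_h$. Both terms lie in $[0,H-h+1]$, so $|\Gamma^t_h|\le H$. The next lemma is standard; see \cite{xiejiang,lvc}.

\begin{lemma}\label{lem:gap}
We have $\Gap(\tilde\pi^t)\le\Gap(\pi^t)+\omega\epsilon H^2$ and
\[
\Gap(\pi^t)\le\sum_{h=1}^H\Big(\E_{\pi^\star}|\Gamma^t_h(x_h)|+\E_{\pi^t}|\Gamma^t_h(x_h)|\Big).
\]
\end{lemma}

\begin{proof}
The policy $\tilde\pi^t$ deviates from $\pi^t$ with probability at most $\omega\epsilon H$, which gives the first claim. For any policy $\pi$, telescoping gives
\[
\E_\pi\sum_h\Gamma^t_h(x_h)=V^\pi-\E_\mu V^t_1+\E_\pi\sum_h\big(V^t_h(s_h)-Q^t_h(x_h)\big).
\]
The last sum is nonnegative for $\pi^\star$ and zero for $\pi^t$. Subtract the two identities.
\end{proof}

\section{Proofs of the coverage inequality}\label{app:cover}

\subsection{Growth of a potential along an arbitrary policy}

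In this subsection fix $\nu\in(0,1)$ and $\kappa\ge1$, and put $B=\kappa^\nu$ and $\rho=(2B)^{-1/(1-\nu)}\le1/2$. Let $W:\cS\to(0,\infty)$ take finitely many values and satisfy
\begin{equation}\label{eq:drift}
(\bP W)(s,a)\le\kappa W(s)\qquad\text{for all }(s,a).
\end{equation}
Write $Y_h=W(s_h)^\nu$, and let $\cH_h$ be the $\sigma$-field generated by $(s_1,a_1,\dots,s_h)$. By Jensen's inequality, under every policy,
\begin{equation}\label{eq:jensen}
\E[Y_{h+1}\mid\cH_h]\le BY_h .
\end{equation}

A \emph{run in $U\subseteq\cS$} consists of a starting state $s_1\in U$, a policy, and a stopping time $\tau\in[H]$ such that $s_h\in U$ for all $h<\tau$. The final state $s_\tau$ may lie outside $U$. Taking suprema over runs in $U$, define the gain and the duration of $U$ by
\[
\Psi(U)=\sup\frac{\E Y_\tau}{Y_1},\qquad L(U)=\max\big\{1,\ \sup\E(\tau-1)\big\}.
\]
Both are at least one, and we set both to one when $U$ is empty. Conditionally on the history, the continuation of a policy from a later step is again a policy in the same MDP. So $\Psi(U)$ and $L(U)$ also bound conditional expectations for stays in $U$ that begin at a later step. This is where time-homogeneity enters.

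\begin{lemma}\label{lem:light}
If $U$ is not $3/4$-sticky, then $L(U)\le4$. If $U$ is not $\rho$-sticky, then $\Psi(U)\le3B$.
\end{lemma}

\begin{proof}
Consider a run in $U$, and let $E_h$ be the event $\{s_1,\dots,s_h\in U\}$. In the first case $\E(\tau-1)\le\sum_{h\ge1}\Pr(E_h)\le\sum_{h\ge1}(3/4)^{h-1}=4$.

In the second case, H\"older's inequality and \eqref{eq:drift} give, whenever $s_h\in U$,
\[
\E\big[Y_{h+1}\one\{s_{h+1}\in U\}\mid\cH_h\big]\le(\kappa W(s_h))^\nu\rho^{1-\nu}=Y_h/2 .
\]
Thus $\E[Y_h\one_{E_h}]\le2^{1-h}Y_1$. We also have $Y_\tau\le Y_1+\sum_{h<H}Y_{h+1}\one_{E_h}$. By \eqref{eq:jensen}, $\E Y_\tau\le(1+2B)Y_1$.
\end{proof}

Given $U$ and cuts $0=c_0<c_1<\dots<c_n<c_{n+1}=\infty$, the \emph{bands} of $U$ are the sets $U_i=U\cap\{c_i<W<c_{i+1}\}$ for $0\le i\le n$. A state whose potential equals a cut lies in no band.

\begin{lemma}\label{lem:cut}
For every $U$ and $\rho'\in(0,1)$ there are cuts $c_1,\dots,c_n$, with $n\ge0$, such that no band of $U$ is $\rho'$-sticky and $U$ contains $n$ disjoint $\rho'$-sticky sets.
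\end{lemma}

\begin{proof}
Given $c_i$, let $c_{i+1}$ be the least value $c$ of $W$ for which $U\cap\{c_i<W\le c\}$ is $\rho'$-sticky. If there is none, set $c_{i+1}=\infty$ and stop. The $n$ sticky sets found in this way are disjoint. Each band $U_i$ is empty or equals $U\cap\{c_i<W\le c\}$ for a value $c<c_{i+1}$ of $W$. So it is not $\rho'$-sticky.
\end{proof}

\begin{lemma}\label{lem:glue}
For every $U$ and all cuts, $\ \Psi(U)\le\prod_{i=0}^n\big(B\,L(U)\,\Psi(U_i)\big)$.
\end{lemma}

\begin{proof}
Fix a run in $U$ and put $\tau_i=\tau\wedge\min\{h:W(s_h)\ge c_i\}$. Then $1=\tau_0\le\tau_1\le\dots\le\tau_{n+1}=\tau$. It suffices to show that
\begin{equation}\label{eq:step}
\E Y_{\tau_{i+1}}\le B\,L(U)\,\Psi(U_i)\,\E Y_{\tau_i}\qquad(0\le i\le n).
\end{equation}

Fix $i$. On the event $\{k<\tau\}$, let $\tau'_k=\tau\wedge\min\{j>k:s_j\notin U_i\}$. If $s_{k+1}\notin U_i$, then $\tau'_k=k+1$. Otherwise the trajectory from step $k+1$ to step $\tau'_k$ is a run in $U_i$. In both cases $\E[Y_{\tau'_k}\mid\cH_{k+1}]\le\Psi(U_i)Y_{k+1}$. By \eqref{eq:jensen},
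\begin{equation}\label{eq:attempt}
\E[Y_{\tau'_k}\mid\cH_k]\le B\,\Psi(U_i)\,Y_k\qquad\text{on }\{k<\tau\}.
\end{equation}

Let $E=\{\tau_i<\tau_{i+1}\}$, which belongs to $\cH_{\tau_i}$. On $E$ we have $\tau_i<\tau$, and hence $W(s_{\tau_i})\ge c_i$. Let $k$ be the last step in $[\tau_i,\tau_{i+1})$ with $Y_k\le Y_{\tau_i}$. It exists because $\tau_i$ is such a step. For $k<j<\tau_{i+1}$ we have $s_j\in U$ and $c_i\le W(s_{\tau_i})<W(s_j)<c_{i+1}$, so $s_j\in U_i$. At $j=\tau_{i+1}$, either $j=\tau$ or $s_j\notin U_i$. Therefore $\tau'_k=\tau_{i+1}$. Summing over the possible values of $k$ gives
\[
Y_{\tau_{i+1}}\one_E\le\sum_{k=1}^{H-1}\one\{\tau_i\le k<\tau_{i+1},\ Y_k\le Y_{\tau_i}\}\,Y_{\tau'_k}.
\]
The $k$-th indicator is $\cH_k$-measurable. Applying \eqref{eq:attempt} to each term, we obtain
\[
\E[Y_{\tau_{i+1}}\one_E]\le B\,\Psi(U_i)\,\E\big[Y_{\tau_i}(\tau_{i+1}-\tau_i)\big]\le B\,\Psi(U_i)\,L(U)\,\E[Y_{\tau_i}\one_E].
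\]
The last inequality holds because, on $E$, the trajectory from $\tau_i$ to $\tau_{i+1}$ is a run in $U$. Outside $E$ we have $Y_{\tau_{i+1}}=Y_{\tau_i}$. This proves \eqref{eq:step}.
\end{proof}

\begin{proposition}\label{prop:growth}
If $N(\rho)<\infty$, then $\Psi(\cS)\le H^{M+1}(12B^3)^{2N(\rho)+1}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cut} to $\cS$ with threshold $3/4$. This gives bands $U_0,\dots,U_n$ with $n\le M$, and $L(U_i)\le4$ by Lemma~\ref{lem:light}.

Next apply Lemma~\ref{lem:cut} to each $U_i$ with threshold $\rho$, obtaining $n_i$ cuts. The sets $U_i$ are disjoint, so $\sum_in_i\le N(\rho)$. Lemmas~\ref{lem:light} and~\ref{lem:glue} give $\Psi(U_i)\le(B\cdot4\cdot3B)^{n_i+1}$.

Finally apply Lemma~\ref{lem:glue} to $\cS$, using $L(\cS)\le H$:
\[
\Psi(\cS)\le(BH)^{M+1}(12B^2)^{N(\rho)+M+1}.
\]
The claim follows because $M\le N(\rho)$.
\end{proof}

\subsection{From the potential to the replay data}

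\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $\lambda=\epsilon/A$, $\theta=\lambda^{1/(1-\nu)}$ and $\kappa=\theta^{-3}$. Then $\theta\le\lambda\le1/2$, and $\kappa^\nu$ is the constant $B$ of \eqref{eq:const}. Write $\Delta=\Delta_\epsilon(G)$. Importance sampling over the first $h$ actions gives
\begin{equation}\label{eq:is}
\E_\pi G(x_h)\le A^h\,\E_{\mathrm{unif}}G(x_h)\le\lambda^{-H}\Delta .
\end{equation}
We may therefore assume $\Delta>0$. Let $u=\Delta\theta^{-H}$, and split
\begin{equation}\label{eq:split}
G^\nu\le(G\wedge u)^\nu+u^{\nu-1}G .
\end{equation}
By \eqref{eq:is}, the second term has expectation at most $\Delta^\nu\theta^{H(1-\nu)}\lambda^{-H}=\Delta^\nu$.

For the first term, let $\bar P$ be the state kernel of the uniform policy, and define
\[
g(s)=\frac1A\sum_a(G\wedge u)(s,a),\qquad W_0=\Delta+\sum_{k\ge0}\theta^k\bar P^kg .
\]
Then $\Delta\le W_0\le\Delta+2u$ and $\bar PW_0\le W_0/\theta$. Round $W_0$ up to an integer power of two and call the result $W$. It takes finitely many values, and
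\[
(\bP W)(s,a)\le2A\,(\bar PW_0)(s)\le(2A/\theta)\,W(s)\le\kappa W(s).
\]
So \eqref{eq:drift} holds. Splitting the series for $W_0$ at $k=H$ and using $\theta\le\epsilon$, we get
\[
\E_\mu W\le2\Big(\Delta+\sum_{k=0}^{H-1}\theta^k\,\E_{\mathrm{unif}}G(x_{k+1})+2u\theta^H\Big)\le2\Big(\Delta+\frac\Delta\epsilon+2\Delta\Big)\le\frac{8\Delta}\epsilon .
\]
Moreover $(G\wedge u)(s,a)\le A\,W(s)$. Use the definition of $\Psi(\cS)$ with $\tau=h$, and then Jensen's inequality:
\[
\E_\pi\big[(G\wedge u)(x_h)^\nu\big]\le A^\nu\,\Psi(\cS)\,\E_\mu[W^\nu]\le\Psi(\cS)\,(8\Delta/\lambda)^\nu\le8B\,\Psi(\cS)\,\Delta^\nu .
\]
By \eqref{eq:split}, $\E_\pi[G(x_h)^\nu]\le9B\,\Psi(\cS)\Delta^\nu$. Proposition~\ref{prop:growth} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hit}]
The probability of a visit is at least $\max_k\epsilon^k\Pr_{\mathrm{unif}}(x_k\in E)$. Since $\sum_k2^{-k}\le1$, this is at least $\Delta_{\epsilon/2}(\one_E)$. Apply Theorem~\ref{thm:cover} with $\epsilon/2$ and $\nu=\frac{M+1}{M+2}$. It gives $\Delta_{\epsilon/2}(\one_E)\ge(2C_\nu)^{-1/\nu}H^{-(M+2)}$.
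\end{proof}

\section{Generalization bounds on dependent data}\label{app:ls}

We use the usual martingale analysis of least squares (see, e.g., \cite{jin}), with one increment per episode.

\begin{lemma}\label{lem:ls}
Let $\Lambda=\log(2HT\mathcal{N}^2/\delta)$. Under Assumption~\ref{ass:besov} or~\ref{ass:barron}, with probability at least $1-\delta$, for all $2\le t\le T+1$ and $h\in[H]$,
\[
\Delta_\epsilon\big((\Gamma^t_h/H)^2\big)\le\frac H\omega\Big(3e_{\cF}^2+\frac{80\Lambda}{|I_t|}\Big).
\]
\end{lemma}

\begin{proof}
The sets $I_t$ can be drawn before the first episode, and we condition on them. Let $\E_j$ denote expectation given the episodes before $j$. Fix $Q\in\cF_h$ and $V=\max_aQ'(\cdot,a)$ with $Q'\in\cF_{h+1}$, where $\cF_{H+1}=\{0\}$. Put $y^j_k=r(x^j_k)+V(s^j_{k+1})$ and
\begin{align*}
Z_j(Q,V)&=H^{-3}\sum_{k=1}^H\Big[\big(Q(x^j_k)-y^j_k\big)^2-\big(\bT V(x^j_k)-y^j_k\big)^2\Big],\\
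\bar Z_j(Q,V)&=H^{-3}\,\E_{\tilde\pi^j}\sum_{k=1}^H(Q-\bT V)^2(x_k).
\end{align*}
Given the past and $x^j_k$, the target $y^j_k$ has mean $\bT V(x^j_k)$. Hence $\E_jZ_j=\bar Z_j$. All values lie in $[0,H]$, so $|Z_j|\le1$ and each bracket is at most $2H|Q-\bT V|(x^j_k)$ in absolute value. By Cauchy--Schwarz, $\E_jZ_j^2\le4\bar Z_j$.

Since $e^v\le1+v+v^2$ for $|v|\le1$, we obtain $\E_je^{-Z_j/8}\le e^{-\bar Z_j/16}$ and $\E_je^{Z_j/8}\le e^{3\bar Z_j/16}$. Apply Markov's inequality to the two resulting supermartingales. With sums over $j\in I_t$, each of the inequalities
\[
\sum\bar Z_j\le2\sum Z_j+16\Lambda,\qquad\sum Z_j\le\tfrac32\sum\bar Z_j+8\Lambda
\]
fails with probability at most $e^{-\Lambda}$. Take a union bound over $t$, $h$ and the $\mathcal{N}^2$ pairs $(Q,Q')$ that come from a cover of $\cF$. Replacing an arbitrary pair by its neighbor in the cover changes $Z_j$ by at most $8/T$ and $\bar Z_j$ by at most $4/T$. So with probability at least $1-\delta$ the two inequalities hold for all pairs, after adding $20$ and $14$ to their right-hand sides.

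Now take $V=V^t_{h+1}$. By the assumption, and because $\bT V\in[0,H-h+1]$, some $Q^\circ\in\cF_h$ has $\|Q^\circ-\bT V\|_\infty\le He_{\cF}$. Since $Q^t_h$ minimizes $\sum Z_j(\cdot,V)$ and $\Lambda\ge1$,
\[
\sum\bar Z_j(Q^t_h,V)\le2\sum Z_j(Q^\circ,V)+16\Lambda+20\le3|I_t|e_{\cF}^2+80\Lambda .
\]
By \eqref{eq:delta}, every term on the left is at least $(\omega/H)\,\Delta_\epsilon((\Gamma^t_h/H)^2)$.
\end{proof}

\section{Proofs of the upper bounds for deep and two-layer networks}\label{app:upper}

\begin{proof}[Proof of Theorems~\ref{thm:besov} and~\ref{thm:barron}]
Lemmas~\ref{lem:facts} and~\ref{lem:count} give the bounds on $M$. They also give
\begin{equation}\label{eq:N}
N(\rho)\lesssim R^{d/\alpha}\rho^{-1-d/\alpha}\quad\text{(Besov)},\qquad N(\rho)\lesssim R^2\log(2d+2)\,\rho^{-3}\quad\text{(Barron)}.
\end{equation}
Thus $C_\nu$ is bounded independently of $H$ and of the MDP. In the Barron case it is polynomial in $d$.

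By Lemma~\ref{lem:facts} and the choice of architecture, for $2\le t\le T+1$,
\[
3e_{\cF}^2+\frac{80\Lambda}{|I_t|}\le\Xi\,\frac{T^{1-2\gamma}}{t-1}.
\]
Here $\Xi\ge1$, with $\Xi\asymp\beta^{-1}R^2\log^3(RHT/\delta)$ in the Besov case and $\Xi\asymp\beta^{-1}R^2d\log(RHT/\delta)$ in the Barron case.

Let $\nu\in(0,1/2]$ and $G=(\Gamma^t_h/H)^2$. Since $G\le1$, we have $|\Gamma^t_h|\le HG^\nu$. On the event of Lemma~\ref{lem:ls}, Lemma~\ref{lem:gap} and Theorem~\ref{thm:cover} therefore give
\begin{equation}\label{eq:gap}
\Gap(\pi^t)\le2C_\nu H^{M+4}\Big(\frac{\Xi\,T^{1-2\gamma}}{\omega\,(t-1)}\Big)^\nu .
\end{equation}
Summing over $t$ and using $\sum_{j\le T}j^{-\nu}\le2T^{1-\nu}$, we obtain
\begin{equation}\label{eq:reg}
\Reg(T)\le H+4C_\nu H^{M+4}(\Xi/\omega)^\nu\,T^{1-2\gamma\nu}+\omega\epsilon H^2T .
\end{equation}
Part (i) is \eqref{eq:gap} with $\nu=1/2$ and $t=T+1$. Part (ii) is \eqref{eq:reg} with $\nu=1/2$.

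For (iii), since $\Reg(T)\le HT$, we may assume that $T$ exceeds a constant independent of $H$. Let $k=1+d/\alpha$ or $k=3$ be the exponent in \eqref{eq:N}, and take
\[
\nu=\frac{\log\log T}{72k\,\Upsilon_T}\le\frac12 .
\]
We have $A/\epsilon\le e^{2\Upsilon_T}$, so $B\le e^{12\nu\Upsilon_T}=(\log T)^{1/(6k)}$. As $\rho^{-1}\le4B^2$, \eqref{eq:N} gives $N(\rho)=\mathcal{O}((\log T)^{1/3})$. Hence $\log C_\nu=o(\Upsilon_T)$. On the other hand, $T^{-2\gamma\nu}=\exp(-\gamma\Upsilon_T/(36k))$. So \eqref{eq:reg} gives (iii) with $c=\gamma/(72k)$.
\end{proof}

For Remark \textit{ii}) after Theorem~\ref{thm:besov}, take $1/\nu=1+3\log_2(A/\epsilon)$. Then $B=2$ and $\rho\ge1/8$, so $\log C_\nu\lesssim R^{d/\alpha}$. With $\omega=1$, \eqref{eq:gap} becomes $\Gap(\pi^{T+1})\le(2H)^{\mathcal{O}(R^{d/\alpha})}(\Xi T^{-2\gamma})^\nu$, which gives the stated bound.

\section{Proofs of the lower bounds}\label{app:lower}

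\subsection{Embedding finite MDPs}

\begin{lemma}\label{lem:embed}
There is an integer $n\ge2$, of the size stated in Theorem~\ref{thm:lower}, with the following property. For every $\ell\ge1$ there are $\zeta\in(0,1)$ and distinct points $z_{j,i}\in[0,1]^d$, for $j\in[n+2]$ and $i\in[2\ell]$, such that all values of the form
\[
f(z_{j,i})=u_j+\zeta v_{j,i},\qquad u_j\in[0,2],\quad v_{j,i}\in[-1,1],
\]
are attained by some $f\in\mathcal{B}_R$. One can take $\zeta=(8\ell)^{-\alpha}$ in the Besov case and $\zeta=1/(48(n+2)^2\ell^2)$ in the Barron case.
\end{lemma}

We call $\{z_{j,i}:i\in[2\ell]\}$ the $j$-th \emph{group}.

\begin{proof}
\emph{Besov case.} Fix a smooth $\psi$ supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Divide the cube into $k^d$ cells, and place on each a rescaled copy of $\psi$ with a coefficient in $[-2,2]$. The sum satisfies $w(f,t)\lesssim\min\{1,(kt)^{\lfloor\alpha\rfloor+1}\}$, so its Besov norm is $\lesssim k^\alpha$.

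Take $k=\lfloor cR^{1/\alpha}\rfloor$ and $n+2=k^d$, and use the coefficients $u_j$. Now subdivide each cell into $(8\ell)^d$ subcells. At least $2\ell$ subcells of cell $j$ lie where its bump equals one. Let the $z_{j,i}$ be the centers of $2\ell$ of them, and add bumps with coefficients $\zeta v_{j,i}$ on these subcells. The added function has norm $\lesssim\zeta(8\ell k)^\alpha=k^\alpha$. For small $c$ the total norm is at most $R$.

\emph{Barron case.} We use blocks of Hadamard matrices, as in \cite{alon}. Let $k$ be the largest power of two with $6\sqrt k+1\le R$. Put $b=\lfloor\log(d-1)/\log(2k)\rfloor\ge1$ and $n+2=kb$. Let $\Sigma\subseteq\{\pm1\}^{kb}$ be the set of all concatenations of $b$ signed columns of a $k\times k$ Hadamard matrix. Then $|\Sigma|=(2k)^b\le d-1$.

In the Hadamard basis, a vector in $[-1,1]^k$ has coefficients of $\ell_2$ norm at most one, hence of $\ell_1$ norm at most $\sqrt k$. A product of convex hulls is the convex hull of the product. Therefore $u=2\sqrt k\sum_{\xi\in\Sigma}p_\xi\,\xi$ for some probability vector $(p_\xi)$.

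Reserve one coordinate $z^{(\xi)}$ for each $\xi\in\Sigma$, and give it the value $(1+\xi_j)/2$ on group $j$. The affine function $2\sqrt k\sum_\xi p_\xi(2z^{(\xi)}-1)$ equals $u_j$ on group $j$ and has Barron norm at most $6\sqrt k$.

In one further coordinate, place the $n'=2\ell(n+2)$ points at $1/n',2/n',\dots,1$. The hat function at each such position is a sum of three ReLUs and has Barron norm at most $12n'$. So adding the values $\zeta v_{j,i}$ costs at most $12\zeta n'^2=1$.
\end{proof}

\subsection{The degree in the horizon}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H\ge4n$ and $\ell=\lceil\log_2H\rceil$, and take $\zeta$ from Lemma~\ref{lem:embed}. Put
\[
p_0=4n/H,\qquad\chi=(1+4n\ell/\zeta)/H .
\]
For large $H$ we have $\chi\le(\log H)^{\mathcal{O}(1)}/H$ and $\chi\le1/16$.

\emph{The family.} The states are the pairs $(j,i)\in[n]\times[\ell]$, an absorbing goal, and an absorbing dead state $\dagger$. The reward is one at the goal and zero elsewhere. Call $\{j\}\times[\ell]$ room $j$, and regard the goal as room $n+1$. The first state is uniform in room $1$.

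The family is indexed by keys $y\in\{0,1\}^{n\times\ell}$. At state $(j,i)$, an action $a\ne y_{j,i}$ leads to $\dagger$ with probability $\zeta$, while the action $y_{j,i}$ is safe. An agent that survives moves to a uniform state of room $j+1$ with probability $p_0$, and otherwise to a uniform state of room $j$.

Let $\phi$ map the $2\ell$ state-action pairs of room $j\le n$ onto group $j$. Map the pairs of the goal and of $\dagger$ into the last two groups. For $V:\cS\to[0,H]$, let $u_j\in[0,1]$ be the mean of $V/H$ at the next state from room $j$, given survival. Then
\[
(\bT V)((j,i),a)/H=u_j+\zeta\,\one\{a\ne y_{j,i}\}\big(V(\dagger)/H-u_j\big).
\]
At each absorbing state, $\bT V/H$ is a constant in $[0,2]$. By Lemma~\ref{lem:embed}, the assumption holds.

Every $\bP(\cdot|x)$ is a mixture of the same $n+2$ probability measures. A $\rho$-sticky set has mass above $\rho$ under one of them. Hence $N(\rho)\le(n+2)/\rho$ and $M\le n+2$.

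The policy that follows the key needs $H/4$ steps on average to reach the goal. With probability at least $1/2$ it needs at most $H/2$ steps. This proves the first claim of (i) and shows that $V^{\pi^\star}\ge H/4$.

\emph{Claim.} Let $\mathcal{J}\subseteq[n]$, and consider a policy that does not depend on the keys of the rooms in $\mathcal{J}$. On average over those keys, it passes through all these rooms alive with probability at most $\chi^{|\mathcal{J}|}$.

To see this, first generate a trajectory with deaths suppressed, continuing with action $0$ after step $H$. Its states do not depend on the actions, and the whole trajectory is independent of the keys of $\mathcal{J}$. Suppose that it visits $(j,i)$ exactly $n_{j,i}$ times and takes action $0$ there $k$ times. Averaged over $y_{j,i}$, the probability of surviving these visits is
\[
\tfrac12\big[(1-\zeta)^k+(1-\zeta)^{n_{j,i}-k}\big]\le\tfrac12\big[1+(1-\zeta)^{n_{j,i}}\big].
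\]
The visit counts of different rooms are independent. So it suffices to bound, for one room, the expected product of the right-hand sides by $\chi$. Let $I$ be a uniformly random subset of $[\ell]$. The time spent in the room is geometric and takes each value with probability at most $p_0$. Treating $I=\emptyset$ separately, we get
\[
\E\prod_{i=1}^\ell\frac{1+(1-\zeta)^{n_{j,i}}}2=\E\,(1-\zeta)^{\sum_{i\in I}n_{j,i}}\le2^{-\ell}+\sum_{k\ge1}p_0\Big(1-\frac\zeta\ell\Big)^k\le\chi .
\]
This proves the claim. Taking $\mathcal{J}=[n]$ completes (i).

\emph{Part (ii).} Draw the key uniformly. Couple the agent's run with a run in a modified MDP in which every state of room $n$ leads to $\dagger$. In the modified MDP no reward is ever received, so the agent executes its predetermined policies. By the claim with $\mathcal{J}=[n-1]$, it enters room $n$ within $T$ episodes with probability at most $T\chi^{n-1}$. Outside this event the two runs have the same output.

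The output of the modified run is independent of the key of room $n$. By the claim with $\mathcal{J}=\{n\}$, its expected return in the true MDP is at most $H\chi$. For $T\le\chi^{-(n-1)}/16$ we conclude that
\[
\E V^{\hat\pi}\le H\big(\chi+T\chi^{n-1}\big)\le H/8 .
\]
Since $V^{\pi^\star}\ge H/4$ for every key, some key has $\E\,\Gap(\hat\pi)\ge H/8$.
\end{proof}

\subsection{The regret of a single exploration rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Say that ties are broken toward action $0$. Let $\ell=\lceil\log T/\Upsilon_T\rceil+1$ and $H=\ell+1$, and take $\zeta$ from Lemma~\ref{lem:embed}. For large $T$ we have $H\le\log T$.

The first MDP has one state and two actions, with rewards $0$ and $1$. Mapping the two pairs to different groups shows that it satisfies the assumption. Every $\epsilon$-greedy policy has gap at least $\epsilon/2$ in it. This proves the theorem when $\epsilon>e^{-\Upsilon_T}$.

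The second MDP has states $1,\dots,\ell$, an absorbing goal $\ell+1$ with reward one, and an absorbing dead state $\dagger$. It starts at state $1$. From state $i\le\ell$, action $1$ leads to $i+1$ with probability $\zeta$, and all other outcomes lead to $\dagger$. Then
\[
(\bT V)(i,a)/H=V(\dagger)/H+\zeta\,\one\{a=1\}\big(V(i+1)-V(\dagger)\big)/H .
\]
So the assumption holds, using one group for the chain and one for each absorbing state. The optimal return is $\zeta^\ell$.

Suppose that $\epsilon\le e^{-\Upsilon_T}$, so that $\epsilon^\ell\le1/T$. Until the first reward, an episode is rewarded with probability $p_1=(\epsilon\zeta/2)^\ell\le\zeta^\ell/(4T)$. Hence, for every $t\le T$,
\[
\E V^{\tilde\pi^t}\le p_1+Tp_1\,\zeta^\ell\le\zeta^\ell/2 .
\]
Therefore $\E\,\Reg(T)\ge T\zeta^\ell/2$. Finally, $\log(1/\zeta)=\mathcal{O}(\log\ell)$ and $\ell\log\ell=\mathcal{O}(\Upsilon_T)$, which completes the proof.
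\end{proof}

\end{document}
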